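# Bit-Level Discrete Diffusion through Poisson Counts: An Elementary Proof of the Convergence Bound for Markov Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pham, Shariatian, Ocello, Conforti and Durmus bounded the Kullback–Leibler error of their Discrete Markov Probabilistic Models (DMPMs) by the sum of an initialization term, a discretization term and a score error. We give a short, self-contained proof of this theorem, with the same assumptions and constants. The proof compares two explicit probability mass functions, those of the Poisson flip counts in the noising process and in the sampler. It uses no time-reversal formula, Girsanov theorem, martingale or logarithmic Sobolev inequality. The same computation covers data without full support and removes a logarithmic factor from the bound for decreasing step sizes.

## Introduction

A DMPM (Pham et al., 2025) corrupts binary data by flipping bits at random, and generates new data by flipping bits at learned rates. The main guarantee for this model, Theorem 2.3 of that paper, requires only a fully supported data distribution and a small average score error on the time grid.

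The original proof works with the time reversal of the noising process, as does the later sharp analysis of Dmitriev et al. (2026a). The rates of the reversed process vary during a step, while those of the sampler are frozen. These proofs therefore need a change-of-measure formula to compare the two processes, and a martingale argument to control the variation of the rates.

Both can be avoided by recording how many times each bit flips during each step. These counts are Poisson variables for the noising process and conditionally Poisson variables for the sampler. Their relative entropy can be computed exactly in a few lines.

**Contributions.**

- **An exact computation.** Up to the score error, the relative entropy of the counts is the error of a Riemann sum for the integral of the Fisher information along the noising process (Lemmas A.1 and A.2).
- **A short proof at full strength.** The theorem of Pham et al. follows because the integrand decreases. The entire proof is Appendix A.1.
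- **Further bounds.** A few more lines give the binary case of a theorem of Dmitriev et al. (2026a) with explicit constants. They also give the decreasing-step and early-stopping bounds of Pham et al. without their logarithmic factors.

**Notation.** Let $\mathsf X=\{0,1\}^d$, with uniform distribution $\gamma^d$ and unit vectors $e_1,\dots,e_d$. For $x\in\mathsf X$ and $n\in\mathbb N^d$, we write $x\oplus n$ for $x+n$ modulo 2. The Poisson law of mean $m$ is $\pi_m(n)=\mathrm e^{-m}m^n/n!$, and $h(a)=a\log a-a+1$.

For probability measures on a countable set, $\mathrm{KL}(P|Q)=\sum P\log(P/Q)$. We use the data processing inequality: $\mathrm{KL}(P\Pi|Q\Pi)\le\mathrm{KL}(P|Q)$ for every Markov kernel $\Pi$, and in particular for every map (Cover & Thomas, 2006). It is the only result quoted in the proof of the main theorem.

## 1. Forward and generative process of DMPMs

This section recalls the model of Pham et al. (2025, Sections 1.3 and 1.5).

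### 1.1 Forward process

The forward process starts from the data distribution $\mu^\star$ on $\mathsf X$. Each bit flips at the rings of its own Poisson clock of rate $\lambda>0$. The marginal $\mu_r$ at time $r\ge0$ is thus the law of $Z\oplus N$, where $Z\sim\mu^\star$ and $N\sim\pi_{\lambda r}^{\otimes d}$ are independent. It solves

$$
\partial_r\mu_r(x)=\lambda\sum_{\ell=1}^d\big[\mu_r(x\oplus e_\ell)-\mu_r(x)\big].\tag{1}
$$

After time $r$, each bit has changed with probability $(1-\alpha_r)/2$, where $\alpha_r=\mathrm e^{-2\lambda r}$. Hence $\mu_r$ has full support for $r>0$, and $\mu_r\to\gamma^d$ as $r\to\infty$.

### 1.2 Generative process

**Score function.** Fix a grid $0=t_0<\dots<t_K=T_f$, and set

$$
\tau_{k+1}=t_{k+1}-t_k,\qquad \tau=\max_k\tau_k,\qquad r_k=T_f-t_k .
$$

The true score $s$ and the learned score $s^{\theta^\star}$ enter only through

$$
u_k^\ell(x):=1-s^\ell_{t_k}(x)=\frac{\mu_{r_k}(x\oplus e_\ell)}{\mu_{r_k}(x)},
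\qquad
v_k^\ell(x):=1-s^{\theta^\star,\ell}_{t_k}(x),\tag{2}
$$

for $0\le k<K$ and $1\le\ell\le d$. The $v_k^\ell$ define jump rates, so they are nonnegative. We may take them positive, since a zero value makes the error (4) below infinite.

**Time discretization.** The generative process $(\overleftarrow X^\star_t)_{t\in[0,T_f]}$ starts from $\gamma^d$. Write $Y_k=\overleftarrow X^\star_{t_k}$. Throughout $[t_k,t_{k+1})$, bit $\ell$ flips at the frozen rate $\lambda v_k^\ell(Y_k)$. If $M_k^\ell$ counts these flips, then

$$
Y_0\sim\gamma^d,\qquad Y_{k+1}=Y_k\oplus M_k,\qquad
M_k\sim\bigotimes_{\ell=1}^d\pi_{\lambda\tau_{k+1}v_k^\ell(Y_k)}\ \text{ given the past.}\tag{3}
$$

This is the process that Pham et al. define in their Section 1.5 and analyse in their proof. Their pseudo-code (Algorithm 3) makes at most one flip per step. Appendix B shows that the theorem cannot hold under that restriction, so it must be read as a statement about (3).

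## 2. Convergence of the DMPM sampler

The two assumptions are those of Pham et al. (2025).

**Assumption 2.1.** There is $\epsilon>0$ such that, for $0\le k<K$,

$$
\epsilon_k:=\sum_{x\in\mathsf X}\mu_{r_k}(x)\sum_{\ell=1}^d v_k^\ell(x)\,h\!\left(\frac{u_k^\ell(x)}{v_k^\ell(x)}\right)\le\epsilon .\tag{4}
$$

The original also requires $\epsilon<1$ and includes $k=K$. We need neither, and in fact use only $\sum_k\tau_{k+1}\epsilon_k\le\epsilon T_f$.

**Assumption 2.2.** $\mu^\star(x)>0$ for every $x\in\mathsf X$.

A fully supported measure $\mu$ has finite discrete Fisher information

$$
\beta_{\gamma^d}(\mu):=\sum_{\ell=1}^d\sum_{x\in\mathsf X}\mu(x)\,h\!\left(\frac{\mu(x\oplus e_\ell)}{\mu(x)}\right).\tag{5}
$$

**Theorem 2.3** (Pham et al., 2025, Theorem 2.3). *Under Assumptions 2.1 and 2.2,*

$$
\mathrm{KL}\big(\mu^\star|\mathrm{Law}(\overleftarrow X^\star_{T_f})\big)
\le \mathrm e^{-4\lambda T_f}\,\mathrm{KL}(\mu^\star|\gamma^d)+\lambda\tau\,\beta_{\gamma^d}(\mu^\star)+\lambda\epsilon T_f .\tag{6}
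$$

The proof is in Appendix A.1. It shows that the first two terms have a common origin. The area under the decreasing curve $r\mapsto\lambda\beta_{\gamma^d}(\mu_r)$ equals $\mathrm{KL}(\mu^\star|\gamma^d)$, and each step of the sampler subtracts one rectangle lying under this curve. What remains is at most the tail of the curve, which gives the first term, plus an initial strip of width $\tau$, which gives the second.

Bounding the strip differently removes Assumption 2.2. This yields the binary case of Dmitriev et al. (2026a, Theorem 1), with explicit constants.

**Theorem 2.4.** *Let $\mu^\star$ be arbitrary and $\lambda\tau\le1$. Under Assumption 2.1,*

$$
\mathrm{KL}\big(\mu^\star|\mathrm{Law}(\overleftarrow X^\star_{T_f})\big)
\le \mathrm e^{-4\lambda T_f}\,\mathrm{KL}(\mu^\star|\gamma^d)+\lambda\tau d\log\frac{\mathrm e}{\lambda\tau}+\lambda\epsilon T_f .
$$

The proof is in Appendix A.2. The next result concerns steps that shrink towards the end of the run.

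**Theorem 2.5.** *Let $c\in(0,1)$ and $a>0$, and suppose that $\tau_{k+1}\le c\,(T_f-t_k+a)$ for $k<K$. Under Assumptions 2.1 and 2.2,*

$$
\mathrm{KL}\big(\mu^\star|\mathrm{Law}(\overleftarrow X^\star_{T_f})\big)
\le \big(\mathrm e^{-4\lambda T_f}+c\big)\mathrm{KL}(\mu^\star|\gamma^d)+\lambda ca\,\beta_{\gamma^d}(\mu^\star)+\lambda\epsilon T_f .
$$

The schedule of Pham et al. (2025, Theorem 2.4) satisfies this condition with $a=1/L$, where $L=\beta_{\gamma^d}(\mu^\star)/d$. Since $\mathrm{KL}(\mu^\star|\gamma^d)\le d\log2$, the terms containing $c$ then add up to at most $(\lambda+\log2)cd$. Their corresponding term is of order $\lambda cd(1+\log L)$, so for fixed $\lambda$ the factor $\log L$ disappears. The same gain holds with early stopping.

**Corollary 2.6.** *Let $\eta\in(0,T_f)$, $c\in(0,1)$ and $L=\beta_{\gamma^d}(\mu_\eta)/d>0$. Consider a grid ending at $t_K=T_f-\eta$, with $\tau_{k+1}\le c\,(T_f-\eta-t_k+1/L)$. Under Assumption 2.1 alone,*

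$$
\mathrm{KL}\big(\mu_\eta|\mathrm{Law}(\overleftarrow X^\star_{T_f-\eta})\big)
\le \mathrm e^{-4\lambda T_f}\,\mathrm{KL}(\mu^\star|\gamma^d)+(\lambda+\log2)cd+\lambda\epsilon(T_f-\eta).
$$

Both results are proved in Appendix A.3.

## 3. Existing works on the convergence of discrete diffusion models

**Proofs through the reversed process.** The table compares the original proof of Theorem 2.3 with the present one.

| Task | Pham et al. (2025) | This paper |
|---|---|---|
| Compare the sampler with the target | Time reversal and Girsanov's theorem for jump processes | Ratio of two mass functions |
| Separate the score error from the discretization error | Martingale property of the score, from a Hamilton–Jacobi–Bellman equation and Itô's formula | $n\pi_m(n)=m\pi_m(n-1)$ |
| Bound the discretization and initialization errors | Submartingale inequality, curvature–dimension and log-Sobolev inequalities | One contraction estimate, proved in Lemma A.2 |

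Conforti et al. (2025) extend the original method to other state spaces. Dmitriev et al. (2026a) treat uniform noise on any finite alphabet, and theirs is the most direct earlier proof of a bound of this strength that we know. It combines Girsanov's theorem on each step, a three-point identity for Bregman divergences, martingale properties and a log-Sobolev inequality.

Liang et al. (2025) replace Girsanov's theorem by a differential inequality along the reversed process. Their bound for $\tau$-leaping assumes bounded score estimates and is quadratic in $d$. Kan et al. (2026) use adjoint equations and obtain bounds in integral probability metrics.

**Information-theoretic proofs.** The closest work in spirit is that of Reeves & Pfister (2025). They analyse Gaussian diffusion sampling directly in discrete time, using the relation between mutual information and mean-squared error. Lemma A.1 can be seen as a Poisson counterpart of their approach.

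For masked diffusion, Chen et al. (2025) and Lavenant & Zanella (2025) relate the sampling error to a Riemann approximation of an information curve. Chen & Wang (2026) and Dmitriev et al. (2026b) give information-theoretic bounds for uniform noise with samplers other than (3); see also Wainwright (2026). The discretization term of Dmitriev et al. (2026b) is a relative step size times an information quantity, as in Theorem 2.5.

**Origin of the ingredients.** The individual tools used here are known.

- Comparing the joint laws of a noising chain and a generative chain is the variational bound of Sohl-Dickstein et al. (2015). Campbell et al. (2022) and Lou et al. (2024) give versions for jump processes.
- The Poisson form (3) is $\tau$-leaping (Gillespie, 2001; Campbell et al., 2022). Conforti et al. (2025) note it as a way to simulate the sampler.
- A path-space version of our formula for the law $P$ appears in Pham et al. (2025, Appendix F.4), where it is used to set up a control problem.
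- The identity $\mathbb E[Ng(N)]=m\,\mathbb E[g(N+1)]$ for $N\sim\pi_m$ underlies the Chen–Stein method (Chen, 1975).
- Lemma A.2 is classical (see Bobkov & Tetali, 2006; Caputo et al., 2009). We prove it in full.

What we have not found elsewhere is the use of the flip counts as the latent variables, together with Chen's identity, to evaluate the variational bound of the discretized sampler exactly.

## 4. Conclusions

The convergence bound for DMPMs follows from one computation with Poisson weights and one contraction estimate for the Fisher information. The time grid enters only through a Riemann sum of a decreasing function, so other step-size schedules need no further probabilistic analysis.

## Appendix A. Proofs of the convergence bounds

Throughout, we write

$$
\nu=\mathrm{Law}(\overleftarrow X^\star_{T_f}),\qquad H(r)=\mathrm{KL}(\mu_r|\gamma^d),\qquad b(r)=\beta_{\gamma^d}(\mu_r).
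$$

### A.1 Proof of Theorem 2.3

The first lemma reduces the theorem to a statement about the forward marginals.

**Lemma A.1** (Poisson counts). *For every $\mu^\star$,*

$$
\mathrm{KL}(\mu^\star|\nu)\le H(0)-\lambda\sum_{k=0}^{K-1}\tau_{k+1}b(r_k)+\lambda\sum_{k=0}^{K-1}\tau_{k+1}\epsilon_k .\tag{7}
$$

**Proof of Lemma A.1.** Take $X_K\sim\mu^\star$ and $N_k^\ell\sim\pi_{\lambda\tau_{k+1}}$, all independent, and set

$$
X_k=X_K\oplus(N_k+\dots+N_{K-1}).
$$

Then $X_k\sim\mu_{r_k}$ and $X_{k+1}=X_k\oplus N_k$, which is the recursion in (3).

Let $P$ be the law of $(X_0,N_0,\dots,N_{K-1})$ and $Q$ the law of $(Y_0,M_0,\dots,M_{K-1})$. For a point $(x_0,n)$, define $x_{k+1}=x_k\oplus n_k$. Given $n$, the states $x_0$ and $x_K$ determine each other, so

$$
P(x_0,n)=\mu^\star(x_K)\prod_{k,\ell}\pi_{\lambda\tau_{k+1}}(n_k^\ell),
\qquad
Q(x_0,n)=2^{-d}\prod_{k,\ell}\pi_{\lambda\tau_{k+1}v_k^\ell(x_k)}(n_k^\ell).
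$$

The map $(x_0,n)\mapsto x_K$ sends $P$ to $\mu^\star$ and $Q$ to $\nu$. Since $\log[\pi_m(j)/\pi_{mv}(j)]=m(v-1)-j\log v$, data processing gives

$$
\mathrm{KL}(\mu^\star|\nu)\le\mathrm{KL}(P|Q)
=H(0)+\sum_{k,\ell}\mathbb E\Big[\lambda\tau_{k+1}\big(v_k^\ell(X_k)-1\big)-N_k^\ell\log v_k^\ell(X_k)\Big].\tag{8}
$$

All terms are integrable, because $\mathsf X$ is finite and $v_k^\ell>0$.

Increasing $N_k^\ell$ by one, with $X_K$ and the other counts fixed, flips bit $\ell$ of $X_k$. The identity $j\pi_m(j)=m\pi_m(j-1)$ therefore gives, for every $f:\mathsf X\to\mathbb R$,

$$
\mathbb E\big[N_k^\ell f(X_k)\big]
=\lambda\tau_{k+1}\,\mathbb E\big[f(X_k\oplus e_\ell)\big]
=\lambda\tau_{k+1}\,\mathbb E\big[u_k^\ell(X_k)f(X_k)\big].
$$

The second equality is the change of variables $x\mapsto x\oplus e_\ell$, combined with (2).

Taking $f=\log v_k^\ell$, the $(k,\ell)$ term of (8) becomes $\lambda\tau_{k+1}\mathbb E[(v_k^\ell-1-u_k^\ell\log v_k^\ell)(X_k)]$. Finally,

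$$
v-1-u\log v=v\,h(u/v)-h(u).
$$

By (4) and (5), the sum over $\ell$ is $\lambda\tau_{k+1}(\epsilon_k-b(r_k))$. Thus $\mathrm{KL}(P|Q)$ equals the right-hand side of (7). ∎

The second lemma describes the function $b$.

**Lemma A.2** (Decay of the Fisher information). *For $r>0$ and $t\ge0$,*

$$
H(t)=\lambda\int_t^\infty b(r')\,\mathrm dr',
\qquad
b(r+t)\le\mathrm e^{-4\lambda t}\,b(r),
\qquad
H(t)\le\mathrm e^{-4\lambda t}H(0).
$$

*Under Assumption 2.2, the second relation also holds for $r=0$.*

**Proof of Lemma A.2.** For fully supported $\mu$, let $\beta_\ell(\mu)$ be the $\ell$-th summand in (5), and let $\mu^{(\ell)}=\mu(\cdot\oplus e_\ell)$. The affine part of $h$ sums to zero, so

$$
\beta_\ell(\mu)=\mathrm{KL}(\mu^{(\ell)}|\mu)=\sum_{\{x,y\}:\ y=x\oplus e_\ell}\big(\mu(x)-\mu(y)\big)\log\frac{\mu(x)}{\mu(y)},\tag{9}
$$

where each edge $\{x,y\}$ is counted once.

For $r>0$, equations (1) and (9) give $H'(r)=\sum_x\partial_r\mu_r(x)\log\mu_r(x)=-\lambda b(r)$. The function $H$ is continuous on $[0,\infty)$ and tends to $0$ at infinity, which proves the first relation.

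For the second, fix $\ell$. We pass from $\mu_r$ to $\mu_{r+t}$ by noising bit $\ell$ first and the other bits afterwards. Write the two masses on an edge in direction $\ell$ as $w(1\pm z)$, with $0\le z<1$. This edge contributes

$$
2wz\log\frac{1+z}{1-z}=4w\Big(z^2+\frac{z^4}{3}+\frac{z^6}{5}+\cdots\Big)
$$

to (9). Noising bit $\ell$ for time $t$ preserves $w$ and replaces $z$ by $\alpha_tz$. It therefore multiplies $\beta_\ell$ by at most $\alpha_t^2=\mathrm e^{-4\lambda t}$. Noising the other bits is a Markov kernel that commutes with $\mu\mapsto\mu^{(\ell)}$, so by data processing it cannot increase $\mathrm{KL}(\mu^{(\ell)}|\mu)$. Summing over $\ell$ proves the second relation.

Integrating the second relation over $r\in(0,\infty)$ gives the third. ∎

**Proof of Theorem 2.3.** If $r\in[r_{k+1},r_k]$, then $r_k\le r+\tau$, and so $b(r_k)\ge b(r+\tau)$ by Lemma A.2. This interval has length $\tau_{k+1}$. Hence

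$$
\lambda\sum_{k=0}^{K-1}\tau_{k+1}b(r_k)\ge\lambda\int_0^{T_f}b(r+\tau)\,\mathrm dr=H(\tau)-H(T_f+\tau).
$$

Lemma A.1 and Assumption 2.1 now give, for every $\mu^\star$,

$$
\mathrm{KL}(\mu^\star|\nu)\le H(T_f+\tau)+\big[H(0)-H(\tau)\big]+\lambda\epsilon T_f .\tag{10}
$$

By Lemma A.2, the first term is at most $\mathrm e^{-4\lambda T_f}H(0)$. Under Assumption 2.2, the second is $\lambda\int_0^\tau b\le\lambda\tau b(0)$. This proves (6). ∎

### A.2 Proof of Theorem 2.4

Let $S$ denote Shannon entropy, so that $H(0)-H(\tau)=S(\mu_\tau)-S(\mu^\star)$. A sample from $\mu_\tau$ is a function of a sample from $\mu^\star$ and of $d$ Bernoulli variables with parameter $p=(1-\alpha_\tau)/2\le\lambda\tau$. Entropy is subadditive and does not increase under maps, so

$$
H(0)-H(\tau)\le d\Big[p\log\frac1p+(1-p)\log\frac1{1-p}\Big]\le dp\log\frac{\mathrm e}{p}\le\lambda\tau d\log\frac{\mathrm e}{\lambda\tau}.
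$$

The last step holds because $p\mapsto p\log(\mathrm e/p)$ increases on $(0,1]$. Insert this in (10), and bound $H(T_f+\tau)$ as before. ∎

### A.3 Proofs of Theorem 2.5 and Corollary 2.6

**Proof of Theorem 2.5.** If $r\in[r_{k+1},r_k]$, then $r\ge r_k-c(r_k+a)$, that is, $r_k\le(r+ca)/(1-c)$. By Lemma A.2,

$$
\begin{aligned}
\lambda\sum_{k=0}^{K-1}\tau_{k+1}b(r_k)
&\ge\lambda\int_0^{T_f}b\Big(\frac{r+ca}{1-c}\Big)\mathrm dr
=(1-c)\Big[H\Big(\frac{ca}{1-c}\Big)-H\Big(\frac{T_f+ca}{1-c}\Big)\Big]\\
&\ge(1-c)H(0)-\lambda ca\,b(0)-\mathrm e^{-4\lambda T_f}H(0).
\end{aligned}
$$

The last line uses $H(0)-\lambda t\,b(0)\le H(t)\le\mathrm e^{-4\lambda t}H(0)$. Substituting into (7) gives the claim. ∎

**Proof of Corollary 2.6.** The measure $\mu_\eta$ has full support. Taking it as the data distribution, with horizon $T_f-\eta$, leaves the functions $u_k^\ell$ and the errors $\epsilon_k$ unchanged. Apply Theorem 2.5 with $a=1/L$, and use $H(\eta)\le\mathrm e^{-4\lambda\eta}H(0)\le d\log2$. ∎

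## Appendix B. Samplers with at most one flip per step

We show that (6) fails in high dimension for any sampler that starts from $\gamma^d$ and flips at most one bit per step, even with exact scores.

Let $\rho$ be the Bernoulli law of parameter $1/3$, and set $\mu^\star=\rho^{\otimes d}$ and $\kappa=\mathrm{KL}(\rho|\gamma^1)>0$. Choose $T_f$ and a grid of $K$ steps, independently of $d$, such that

$$
\mathrm e^{-4\lambda T_f}\kappa+\lambda\tau\beta_{\gamma^1}(\rho)\le\kappa/2 .
$$

Relative entropy and Fisher information are additive over products. The right-hand side of (6) is therefore at most $d\kappa/2+\lambda\epsilon T_f$.

The output of the sampler lies within Hamming distance $K$ of its uniform starting point. Its law $\tilde\nu$ thus satisfies $\tilde\nu(x)\le(d+1)^K2^{-d}$ for every $x$, and

$$
\mathrm{KL}(\mu^\star|\tilde\nu)\ge d\kappa-K\log(d+1).
$$

For large $d$, this exceeds $d\kappa/2+\lambda\epsilon T_f$.
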